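\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\rec}{\mathord{\circlearrowleft}}
\newcommand{\CTLS}{\ensuremath{\mathrm{CTL}^{\star}}}
\newcommand{\CCTL}{\textup{Cycle-}\CTLS}
\newcommand{\ECTL}{\ensuremath{\mathrm{ECTL}^{\star}_{\circlearrowleft}}}
\newcommand{\E}{\mathtt{E}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\X}{\mathtt{X}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\Until}{\mathbin{\mathtt{U}}}
\newcommand{\Rel}{\mathbin{\mathtt{R}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
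\newcommand{\AP}{\mathrm{AP}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\Hop}{\mathsf{Hop}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\Lasso}{\mathsf{Lasso}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Ray}{\mathsf{Ray}}
\newcommand{\pt}{\mathit{pt}}
\newcommand{\cls}[1]{\textnormal{\textsc{#1}}}

\title{Satisfiability of Cycle-CTL$^{\star}$ Is 2ExpTime-Complete,\\
with a Dichotomy for Recurrence Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CCTL, due to Fontaine, Mogavero, Murano, Perelli and Sorrentino, adds to
\CTLS\ quantifiers over the paths that return to their first state infinitely
often. Its satisfiability problem over countable Kripke structures was known to
be \cls{2ExpTime}-hard and in \cls{3ExpTime}. We prove that it is
\cls{2ExpTime}-complete.

The bound holds for a strictly more expressive logic. The same authors proposed
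an atom that tests, at any position of a path, whether the current state occurs
infinitely often on that path. In negation normal form, the atom can be negated
or not, and its nearest path quantifier can be existential or universal. We
classify the sixteen fragments obtained by allowing some of these four kinds of
occurrence. Satisfiability is $\Sigma^1_2$-complete if the atom may occur
unnegated with a universal nearest quantifier, even just once. It is
\cls{2ExpTime}-complete in all other cases.

Model checking over finite structures is \cls{PSpace}-complete for every
fragment.
\end{abstract}

\section{Introduction}

\emph{Branching-time temporal logics} describe a system through the
computations that can start from each of its states. For \CTLS~\cite{EH86}, the
cost of the two basic reasoning tasks is well understood: \emph{model checking}
is \cls{PSpace}-complete, as it is for linear time~\cite{SC85}, and
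\emph{satisfiability} is \cls{2ExpTime}-complete~\cite{VS85,EJ99}. The
satisfiability procedure depends on the fact that a formula cannot distinguish
a system from its unwinding into a tree. For the same reason, no \CTLS\ formula
can require a computation to come back to a state it has already visited.

Fontaine, Mogavero, Murano, Perelli and Sorrentino~\cite{FMMPS16,FMMPS18}
introduced \CCTL\ to express such requirements. Its quantifiers $\E^{\rec}$ and
$\A^{\rec}$ range over \emph{cycles}, the paths on which the first state occurs
infinitely often. In~\cite{FMMPS16} they decide satisfiability in
\cls{3ExpTime}, and in \cls{2ExpTime} when all cycle quantifiers are
existential. They ask whether the second bound holds for the whole logic. We
know of no later improvement of the first.

The same paper proposes a more general logic, \ECTL. It extends \CTLS\ with a
path atom $\rec$, which we call the \emph{recurrence test}, saying that the
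current state occurs infinitely often on the current path. A cycle quantifier
performs this test once, at the beginning of a path, whereas \ECTL\ may perform
it at infinitely many positions. The authors report that they did not obtain a
tree-like model property for \ECTL, and they give no result on its
satisfiability.

In this paper we settle both problems. As in~\cite{FMMPS16}, models are
countable and may be infinitely branching. In negation normal form, a
recurrence test is of kind $\E^+$, $\E^-$, $\A^+$ or $\A^-$, according to its
nearest path quantifier and its sign. \CCTL\ uses only $\E^+$ and $\A^-$. Our
main result (Theorem~\ref{thm:main}) is a dichotomy for the fragments defined
by a set of allowed kinds: satisfiability is \cls{2ExpTime}-complete if $\A^+$
is excluded, and $\Sigma^1_2$-complete otherwise. In particular, \CCTL\ is no
harder than \CTLS, while the full logic \ECTL\ is highly undecidable. The
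largest decidable fragment is strictly more expressive than \CCTL. Our
procedure also gives the optimal \cls{ExpTime} bound for CTL with both cycle
quantifiers. For model checking, we extend the \cls{PSpace} bound
of~\cite{FMMPS16} to all of \ECTL.

The third exponential in~\cite{FMMPS16} comes from marking the origin of a
cycle in a tree and then projecting the mark away. We avoid marking the tree.
We first replace a path and its recurring states by a simpler \emph{witness} in
the product of the structure with a word automaton. Unlike negated recurrence
tests, witnesses are preserved by homomorphisms. We then unwind a structure
into one of tree-width two in which the required witnesses become real paths.
Finally, we detect witnesses on a tree decomposition by local rules that
mention two vertices of the product in each assertion, however many tests the
path performs. The resulting two-way tree automaton has quadratically many
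states in the size of the word automata.

The closest techniques come from propositional dynamic logic (PDL).
Danecki~\cite{Dan84} proved that PDL with a loop predicate is in \cls{ExpTime};
see~\cite{BS26} for a recent detailed account. G\"oller, Lohrey and
Lutz~\cite{GLL09} decide PDL with intersection and converse through models of
tree-width two and the two-way automata of Vardi~\cite{Var98}. They obtain
\cls{ExpTime} for bounded intersection width, a result generalised
in~\cite{FF25}. We borrow this overall plan, together with the idea of
summarising a walk that returns to a node of the tree by its endpoints. Those
logics speak about finite walks. They do not contain \CTLS, and they cannot ask
a path to leave a state for good. What we add is the description of recurrence
by witnesses, the unwinding that satisfies positive and negative tests
together, and the rules that detect witnesses. Our lower bound starts from an
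oracle version of the recurrence problem for nondeterministic machines used by
Harel, Pnueli and Stavi~\cite{HPS83}.

\section{Computation-Tree Logic with Recurrence Tests}
\label{sec:logic}

This section recalls the logics of~\cite{FMMPS16} and defines the fragments
that we classify.

\subparagraph{Models}
All structures are countable, with no bound on their branching.

\begin{definition}[Kripke Structure]
A \emph{Kripke structure} is a tuple $\cK=\langle\AP,W,R,L,w_I\rangle$. Here
$\AP$ is a finite set of propositions, $W$ is a countable set of worlds,
$w_I\in W$ is the initial world, $L\colon W\to2^{\AP}$ is a labelling, and
$R\subseteq W\times W$ gives every world at least one successor.
\end{definition}

A \emph{walk} in a directed graph is a finite or infinite sequence of vertices
joined by consecutive edges. It is \emph{proper} if it has at least one edge. A
\emph{path} $\pi=\pi_0\pi_1\cdots$ of $\cK$ is an infinite walk in $(W,R)$. A
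world \emph{recurs} on $\pi$ if it equals $\pi_i$ for infinitely many $i$. A
\emph{homomorphism} from $\cK'$ to $\cK$ is a map $h$ on worlds that preserves
edges and satisfies $L'(w)=L(h(w))$.

\subparagraph{Syntax}
We use negation normal form, which the usual dualities produce in linear time.

\begin{definition}[\ECTL\ Syntax]
State formulas $\varphi$ and path formulas $\psi$ are given by the following
grammar, with $p\in\AP$:
\begin{align*}
\varphi&::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid
  \varphi\vee\varphi\mid\E\psi\mid\A\psi,\\
\psi&::=\varphi\mid\rec\mid\neg\rec\mid\psi\wedge\psi\mid\psi\vee\psi\mid
  \X\psi\mid\psi\Until\psi\mid\psi\Rel\psi.
\end{align*}
Consider an occurrence of one of the literals $\rec$, $\neg\rec$ in a state
formula, and let $\mathtt{Q}\in\{\E,\A\}$ be the innermost quantifier above it.
Its \emph{kind} is $\mathtt{Q}^+$ for $\rec$ and $\mathtt{Q}^-$ for $\neg\rec$.
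For $P\subseteq\{\E^+,\E^-,\A^+,\A^-\}$, the fragment $\ECTL[P]$ consists of
the state formulas in which all kinds belong to $P$.
\end{definition}

We use $\F$, $\G$, $\to$, $\leftrightarrow$ and general negation as
abbreviations.

\subparagraph{Semantics}
The operators of \CTLS\ have their usual meaning, with $\Rel$ the dual of
$\Until$. In particular, $\cK,w\models\E\psi$ if $\cK,\pi,0\models\psi$ for
some path $\pi$ from $w$. The only further clause is
\[
\cK,\pi,i\models\rec\quad\text{iff}\quad\pi_i\text{ recurs on }\pi.
\]
A structure is a \emph{model} of a state formula if the formula holds at its
initial world.

\CCTL\ is the extension of \CTLS\ by the quantifiers
\[
\E^{\rec}\psi\equiv\E(\rec\wedge\psi),\qquad
\A^{\rec}\psi\equiv\A(\neg\rec\vee\psi).
\]
They are dual to each other, so \CCTL\ translates into $\ECTL[\E^+,\A^-]$ with
a linear increase in length. By Cycle-CTL we mean its fragment in which each of
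the four quantifiers is applied only to $\X\varphi$, $\varphi\Until\varphi'$ or
$\varphi\Rel\varphi'$, for state formulas $\varphi,\varphi'$.

\subparagraph{Examples}
Let $\mathit{dec}$ label the decision points of a scheduler, and let
$\mathit{job}$ label the worlds where a job is served. The formula
\[
\E\bigl(\G(\mathit{dec}\to\rec)\wedge\G(\mathit{job}\to\neg\rec)\wedge
\G\F\,\mathit{job}\bigr)
\]
asks for an execution that keeps returning to every decision point it has met
and serves infinitely many jobs, each finitely often. It belongs to
$\ECTL[\E^+,\E^-]$. The formula $\A\G(\mathit{job}\to\neg\rec)$ says that no
execution serves the same job infinitely often, and its test has kind $\A^-$.
The formula $\A\G(\mathit{dec}\to\rec)$ says that no execution abandons a
decision point. Its test has kind $\A^+$.

\section{Model-Theoretic Properties}
\label{sec:models}

We first translate formulas into conditions on word automata. We then introduce
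witnesses and derive a tree-like model property. The section ends with a
comparison with \CCTL.

\subparagraph{Specifications}
The \emph{trace} of a path $\pi$ is the word $(L(\pi_i),b_i)_{i\in\Nat}$, where
$b_i=1$ if $\pi_i$ recurs on $\pi$ and $b_i=0$ otherwise.

A \emph{marked automaton} is a tuple $\cN=\langle Q,\delta,I,F,M\rangle$ with
$Q$ finite, $\delta\colon Q\times2^{\AP}\to2^Q$, and sets $I,F,M\subseteq Q$ of
initial, accepting and \emph{marked} states. It accepts a word
$(\sigma_i,b_i)_{i\in\Nat}$ if there are states $q_0\in I$ and
$q_{i+1}\in\delta(q_i,\sigma_i)$, infinitely many of them accepting, such that
$q_i\in M$ exactly when $b_i=1$. A nondeterministic B\"uchi automaton over
$2^{\AP}\times\{0,1\}$ becomes a marked automaton with twice as many states if
it guesses each bit before reading it and stores the guess in its state.

We say that $\cN$ \emph{accepts from} a world $w$ if it accepts the trace of
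some path from $w$. We call $\cN$ \emph{monotone} if its language is closed
under changing any set of bits from $0$ to $1$.

\begin{definition}[Specification]
\label{def:spec}
A \emph{specification} $\cS$ over $\AP$ consists of a proposition $p_0$ and two
finite sets of pairs $(p,\cN)$, the \emph{demands} and the \emph{bans}, where
$p\in\AP$ and $\cN$ is a marked automaton. A structure is a \emph{model} of
$\cS$ if $p_0\in L(w_I)$ and, for every world $w$:
\begin{itemize}
\item $\cN$ accepts from $w$ for each demand $(p,\cN)$ with $p\in L(w)$;
\item $\cN$ does not accept from $w$ for any ban $(p,\cN)$ with $p\in L(w)$.
\end{itemize}
The specification is \emph{admissible} if the automata of its bans are
monotone. Its \emph{size} is $|\AP|$ plus the sum of the numbers of states over
all demands and bans.
\end{definition}

\begin{lemma}
\label{lem:spec}
From an \ECTL\ formula $\varphi$ one can compute, in time $2^{O(|\varphi|)}$, a
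specification $\cS_\varphi$ of size $2^{O(|\varphi|)}$ whose models, after
erasing auxiliary propositions, are exactly the models of $\varphi$. If
$\varphi$ has no test of kind $\A^+$, then $\cS_\varphi$ is admissible. For
Cycle-CTL formulas the size can be taken to be $O(|\varphi|)$.
\end{lemma}

\begin{proof}
Replace $\varphi$ by the equivalent formula $\E\varphi$. Introduce a
proposition $p_\eta$ for each subformula $\eta$ that begins with a quantifier,
and let $p_0$ be the one for the whole formula. For a path formula $\psi$,
obtain $\psi^\flat$ by replacing each maximal quantified subformula $\eta$ with
$p_\eta$. This is an LTL formula over traces, in which the new propositions
occur only positively.

For $\eta=\E\psi$, add a demand $(p_\eta,\cN)$ where $\cN$ recognises
$\psi^\flat$. For $\eta=\A\psi$, add a ban $(p_\eta,\cN)$ where $\cN$
recognises $\neg\psi^\flat$. The Vardi--Wolper construction~\cite{VW86} gives
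these automata within the stated bounds.

A model of $\varphi$ becomes a model of $\cS_\varphi$ when each $p_\eta$ is
placed exactly where $\eta$ holds. Conversely, in a model of $\cS_\varphi$,
every world labelled $p_\eta$ satisfies $\eta$. This follows by induction on
$\eta$, because the new propositions occur positively in $\psi^\flat$.

If the kind $\A^+$ is absent and $\eta=\A\psi$, then $\rec$ occurs only
negatively in $\psi^\flat$. Hence the automaton for $\neg\psi^\flat$ is
monotone. For Cycle-CTL, each $\psi^\flat$ comes from one of finitely many
fixed LTL formulas by substituting Boolean formulas for propositions. These can
be evaluated on the input letter, so each automaton needs only a constant
number of states.
\end{proof}

\subparagraph{Invariance Properties}
The product $\cK\times\cN$ is the graph on $W\times Q$ with an edge
$(w,q)\to(w',q')$ whenever $(w,w')\in R$ and $q'\in\delta(q,L(w))$. A vertex is
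marked or accepting if its state is. A \emph{component} is a class of mutually
reachable vertices. It is \emph{good} if it contains an accepting vertex that
lies on a proper closed walk. Any two vertices of a good component, equal or
not, are joined by a proper walk inside it. A component \emph{covers} a world
$w$ if it contains a marked vertex with world $w$.

\begin{definition}[Witness]
Let $u$ be a vertex of $\cK\times\cN$.
\begin{itemize}
\item A \emph{ray} from $u$ is an infinite walk from $u$ that has no marked
vertex and visits accepting vertices infinitely often.
\item A \emph{lasso} from $u$ is a pair $(\rho,C)$, where $C$ is a good
component, $\rho$ is a finite walk from $u$ to a marked vertex of $C$, and $C$
covers the world of every marked vertex of $\rho$.
\end{itemize}
A \emph{witness} for $\cN$ at $w$ is a ray or a lasso from a vertex in
$\{w\}\times I$.
\end{definition}

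A witness places no condition on the worlds of its unmarked vertices. It
therefore ignores the requirement that some worlds must not recur.

\begin{lemma}
\label{lem:witness}
Let $\cN$ be a marked automaton.
\begin{enumerate}
\item[(a)] If $\cN$ accepts from $w$, then it has a witness at $w$.
\item[(b)] If $\cN$ is monotone and has a witness at $w$, then it accepts from
$w$.
\item[(c)] If $h\colon\cK'\to\cK$ is a homomorphism and $\cN$ has a witness at
$w$ in $\cK'$, then it has one at $h(w)$ in $\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An accepting run on the trace of $\pi$ gives a walk $u_i=(\pi_i,q_i)$ in
which $u_i$ is marked exactly when $\pi_i$ recurs. If no vertex is marked, this
walk is a ray. Otherwise some world recurs. Since $Q$ is finite, some vertex
$u_m$ occurs infinitely often, and it is marked. All $u_j$ with $j\ge m$ lie in
the component $C$ of $u_m$. This component is good, because an accepting vertex
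lies between two occurrences of $u_m$. If $u_i$ is marked, then $\pi_i=\pi_j$
for some $j\ge m$, and $u_j$ is a marked vertex of $C$. Thus
$(u_0\cdots u_m,C)$ is a lasso.

(b) It suffices to find an infinite walk from $\{w\}\times I$ that visits
accepting vertices infinitely often and on which the world of every marked
vertex recurs. The trace of the underlying path then comes from an accepted
word by changing bits from $0$ to $1$. A ray is such a walk. Given a lasso
$(\rho,C)$, choose a proper closed walk in $C$ from the last vertex of $\rho$
that visits an accepting vertex and the world of every marked vertex of $\rho$.
Follow $\rho$ and then repeat this closed walk forever.

(c) The map $(w,q)\mapsto(h(w),q)$ preserves edges and states, so it sends rays
to rays. It sends a good component into a single good component, which covers
the image of every world covered by the first. Hence it also sends lassos to
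lassos.
\end{proof}

A \emph{pre-model} of $\cS$ is a Kripke structure that satisfies
Definition~\ref{def:spec} with ``accepts from $w$'' replaced by ``has a witness
at $w$'', for both demands and bans. Applying part (a) to the demands and part
(b) to the bans gives the following.

\begin{lemma}
\label{lem:premodel}
Every model of an admissible specification is a pre-model of it.
\end{lemma}

A \emph{tree decomposition} of $\cK$ is a countable tree with a set of worlds,
called a \emph{bag}, at each node. The nodes whose bags contain a given world
must form a nonempty subtree, and the endpoints of each edge must share a bag.
Subtrees are always understood to be connected. The structure has
\emph{tree-width at most two} if it has a decomposition with at most three
worlds per bag.

\begin{theorem}[Tree-Like Model Property]
\label{thm:treelike}
Every satisfiable formula of $\ECTL[\E^+,\E^-,\A^-]$ has a model of tree-width
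at most two.
\end{theorem}

By Lemmas~\ref{lem:spec} and~\ref{lem:premodel}, it is enough to prove the next
proposition.

\begin{proposition}
\label{prop:unwind}
If a specification has a pre-model, then it has a model of tree-width at most
two.
\end{proposition}

\begin{proof}
Let $\cK$ be a pre-model. We build a structure $\cU$, a tree decomposition of
it, and a homomorphism $h\colon\cU\to\cK$. Each new world $x$ receives the
label of $h(x)$.

Worlds are created by a single operation. If $x$ and $y$ share a bag, possibly
with $x=y$, we may create a world $z$ and attach a new bag $\{x,z,y\}$ to that
bag. Repeating the operation with the pair $z,y$ inserts a finite sequence of
new worlds between $x$ and $y$. Repeating it with the pair $z,z$ appends a
finite or infinite sequence to $x$. In both cases consecutive worlds share a
bag. We add edges only between worlds that share a bag. Thus we always have a
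decomposition with bags of size at most three.

Let $\gamma$ be a finite proper walk in a product $\cK\times\cN$. Let $x,y$
share a bag and be mapped by $h$ to the first and last worlds of $\gamma$. We
use two ways of copying $\gamma$ from $x$ to $y$.
\begin{itemize}
\item A \emph{plain copy} inserts one new world for each inner position of
$\gamma$ and joins consecutive worlds by edges.
\item A \emph{thick copy} is used when both ends of $\gamma$ are marked. It
first inserts one new world for each marked inner position. For each segment of
$\gamma$ between consecutive marked positions, it then adds infinitely many
plain copies, numbered $1,2,\dots$, between the two corresponding worlds. If
the segment is a single edge, these copies coincide.
\end{itemize}
The map $h$ sends each new world to the world at the position it copies, so it
remains a homomorphism.

Suppose now that $x$ is a world already built and that $\cN$ has a witness at
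$h(x)$. We extend the structure so that $\cN$ accepts from $x$. For a ray,
append a copy of its underlying path to $x$, with a new world at every position
after the first. No world recurs on this copy and no state of the ray is
marked, so the trace is accepted.

For a lasso $(\rho,C)$, let $v_1,\dots,v_k$ be the vertices at the marked
positions of $\rho$, in order. The last one, $v_k$, ends $\rho$. Append to $x$
a sequence of new worlds $y_1,\dots,y_k$ for these positions, except that
$y_1=x$ if the first position of $\rho$ is marked. Join them by plain copies of
the segments of $\rho$. This gives a copy of $\rho$ from $x$ to $y_k$ with no
repeated world.

Put $c_k=v_k$. For $i<k$, choose a marked vertex $c_i\in C$ with the same world
as $v_i$. Choose proper walks $\gamma_i^+$ from $c_i$ to $c_{i+1}$ and
$\gamma_i^-$ from $c_{i+1}$ to $c_i$. Choose also a proper closed walk $\gamma$
at $c_k$ through an accepting vertex. Add a thick copy of each of these walks
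between the corresponding worlds among $y_1,\dots,y_k$.

Let $\pi$ be the path that follows the copy of $\rho$ and then performs rounds
$n=1,2,\dots$. Round $n$ follows the thick copies of
\[
\gamma,\ \gamma^-_{k-1},\dots,\gamma^-_1,\ \gamma^+_1,\dots,\gamma^+_{k-1},
\]
using the $n$th plain copy of every segment. The states of the copied vertices
form a run of $\cN$ along $\pi$, with an accepting state in every round. The
worlds at the marked positions of this run are the $y_i$ and the worlds
inserted for marked inner positions of thick copies. Each of them is visited in
every round. The world at any unmarked position is visited exactly once. So a
position is marked exactly when its world recurs, and $\cN$ accepts the trace
of $\pi$.

To obtain $\cU$, start with an initial world mapped to $w_I$ and proceed in
stages. At each stage, treat every world $x$ created at the previous stage.
Append to $x$ a copy of some path from $h(x)$, so that $x$ has a successor.
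Then perform the extension above for each demand $(p,\cN)$ with
$p\in L(h(x))$. The union of the stages is a countable Kripke structure of
tree-width at most two.

Later additions do not change the trace of an existing path, so $\cU$ meets all
demands. Suppose that a ban $(p,\cN)$ fails at $x$. By
Lemma~\ref{lem:witness}(a) and (c), $\cN$ has a witness at $h(x)$, which is
labelled $p$. This is impossible in a pre-model.
\end{proof}

\subparagraph{Expressiveness}
Every satisfiable \CCTL\ formula has a model that is a \emph{tree with back
edges}~\cite{FMMPS16}. We only use that such a structure is a tree, rooted at
the initial world and directed away from it, with additional edges from nodes
to their ancestors. These structures do not suffice for our fragments.

\begin{theorem}[Expressiveness]
\label{thm:expr}
Some satisfiable formula of $\ECTL[\E^+]$ has no model that is a tree with back
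edges. Hence $\ECTL[\E^+,\A^-]$ is strictly more expressive than \CCTL.
Moreover, some satisfiable formula of $\ECTL[\E^+,\E^-]$ has no finitely
branching model.
\end{theorem}

\begin{proof}
Consider
\[
\E\bigl(\rec\wedge\neg p\wedge\neg q\wedge
\X(p\wedge\X(\rec\wedge q\wedge\G\neg p))\bigr).
\]
It is satisfied by the path $w\,u\,(v\,w)^\omega$, where $w,u,v$ have labels
$\emptyset,\{p\},\{q\}$. On any satisfying path, the first three worlds $w,u,v$
have different labels. In a tree with back edges, $u$ is therefore a child of
the root $w$, and $v$ is a child of $u$. Every walk from $w$ to $v$ then visits
$u$. Since $w$ and $v$ recur, so does $u$, contradicting $\G\neg p$.

Next consider $\E\G((p\leftrightarrow\X\neg p)\wedge(p\leftrightarrow\rec))$.
It holds at a $p$-world joined in both directions to infinitely many worlds
without $p$. On any satisfying path some $p$-world recurs, while each world
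that follows it occurs finitely often. That $p$-world has infinitely many
successors.
\end{proof}

\section{Decision Problems}
\label{sec:decision}

We treat model checking briefly and then prove the dichotomy for
satisfiability.

\subparagraph{Model Checking}
Here the structure is finite and part of the input.

\begin{theorem}
\label{thm:mc}
For every $P$, model checking $\ECTL[P]$ is \cls{PSpace}-complete. For each
fixed formula of $\ECTL[\E^+,\A^-]$ it is in \cls{NLogSpace}. It is
\cls{NP}-hard for a fixed formula of $\ECTL[\E^-]$, and \cls{coNP}-hard for a
fixed formula of $\ECTL[\A^+]$.
\end{theorem}

\begin{proof}
LTL model checking is \cls{PSpace}-complete~\cite{SC85}, which gives hardness.
For membership, label the worlds with the state subformulas from the inside
out, reading $\A\psi$ as $\neg\E\neg\psi$. To evaluate $\E\psi$, try each
$Z\subseteq W$. Regard $Z$ and the individual worlds as propositions, and look
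for a path satisfying the LTL formula
$\psi[Z/\rec]\wedge\F\G Z\wedge\bigwedge_{z\in Z}\G\F z$. The added conjuncts
say that $Z$ is the set of recurring worlds.

For a fixed formula of $\ECTL[\E^+,\A^-]$, each labelling step concerns a fixed
monotone automaton. By Lemma~\ref{lem:witness} it asks for a witness. In a
finite product, a ray exists when an accepting cycle is reachable in the
subgraph of unmarked vertices. For a lasso, guess its last vertex and then its
walk, checking goodness and coverage by reachability queries. There are
constantly many levels of such queries, and \cls{NLogSpace} is closed under
complement~\cite{Imm88}. This proves the second claim.

It is \cls{NP}-hard to decide whether a directed graph has vertex-disjoint
walks from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW80}. Add worlds
$\alpha,\beta$, labelled $a,b$, with edges $t_1\to\alpha\to s_2$ and
$t_2\to\beta\to s_2$. Give every world an edge to a new unlabelled sink with a
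self-loop. The formula
\[
\E\bigl((\neg\rec\wedge\neg a\wedge\neg b)\Until
(a\wedge\X\G\neg a\wedge\G\F b)\bigr)
\]
holds at $s_1$ exactly when the two walks exist. Indeed, disjoint walks
$\rho_1,\rho_2$ give the path $\rho_1\alpha(\rho_2\beta)^\omega$. Conversely,
the prefix of a satisfying path before $\alpha$ is a walk from $s_1$ to $t_1$
whose worlds do not recur. Between two sufficiently late consecutive visits to
$\beta$ lies a walk from $s_2$ to $t_2$ whose worlds all recur. The negation of
the formula is in $\ECTL[\A^+]$.
\end{proof}

\subparagraph{Satisfiability}
We can now state the main result.

\begin{theorem}[Dichotomy]
\label{thm:main}
Let $P\subseteq\{\E^+,\E^-,\A^+,\A^-\}$. Over countable Kripke structures, the
satisfiability problem for $\ECTL[P]$ is
\begin{itemize}
\item \cls{2ExpTime}-complete if $\A^+\notin P$;
\item $\Sigma^1_2$-complete if $\A^+\in P$, even for formulas with a single
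occurrence of $\rec$.
\end{itemize}
In particular, satisfiability for \CCTL\ is \cls{2ExpTime}-complete.
\end{theorem}

Every fragment contains \CTLS, as does \CCTL, and \CTLS\ satisfiability is
\cls{2ExpTime}-hard~\cite{VS85}. The decidable cases therefore follow from
Lemma~\ref{lem:spec} and Proposition~\ref{prop:upper}. The other cases are
Proposition~\ref{prop:lower}.

\begin{proposition}
\label{prop:upper}
Whether an admissible specification of size $n$ has a model can be decided in
time $2^{n^{O(1)}}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:premodel} and Proposition~\ref{prop:unwind}, an admissible
specification $\cS$ has a model exactly when it has a pre-model of tree-width
at most two. We build an automaton that recognises codes of such pre-models.

We use two-way alternating parity automata on the infinite binary tree. A
transition is a positive Boolean combination of states, each sent to the
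current node, its parent or a child. An infinite branch of a run is accepting
if the greatest priority seen infinitely often is even. Dualising the
transitions and adding one to the priorities complements acceptance, from every
state and node. With $s$ states and boundedly many priorities, emptiness is
decidable in time $2^{s^{O(1)}}$ times a polynomial in the size of the
transition table~\cite{Var98,GLL09}.

\medskip\noindent\emph{Step 1: codes.}
The neighbours of $t\in\{0,1\}^*$ are written $td$, with
$d\in\{0,1,{\uparrow}\}$. The label of $t$ consists of a set
$V_t\subseteq\{1,2,3\}$ of \emph{names}, a map
$\lambda_t\colon V_t\to2^{\AP}$, a relation $R_t\subseteq V_t\times V_t$, and a
set $S_t^d\subseteq V_t$ of names shared in each direction $d$. The labelled
tree is a \emph{code} if $1\in V_\varepsilon$,
$S_\varepsilon^{\uparrow}=\emptyset$ and, for all $t$ and $d\in\{0,1\}$, we
have $S_t^d=S_{td}^{\uparrow}$ and $\lambda_t,\lambda_{td}$ agree on this set.

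A code describes a labelled graph $\cK$. Its worlds are the classes $[t,a]$ of
pairs with $a\in V_t$, where $(t,a)$ is identified with $(td,a)$ for
$a\in S_t^d$. The initial world is $[\varepsilon,1]$. Labels and edges are
given by the $\lambda_t$ and $R_t$, and the bags $\{[t,a]:a\in V_t\}$ form a
tree decomposition. A world has the same name wherever it occurs. If it lies in
two adjacent bags, that name is shared between them.

Every structure of tree-width at most two has a code. Root a decomposition at a
bag containing the initial world. Replace each node by an infinite chain of
copies in direction $1$, hang its children from this chain in direction $0$,
and fill the unused nodes with empty bags. Give the initial world name $1$.
Going down the tree, give each newly met world a name not taken in its bag.

Fix a code and an automaton $\cN$ of $\cS$. A vertex of $\cK\times\cN$ is
\emph{local} at $t$ if its world is in the bag of $t$. We then write it as
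$(a,q)$, using the name of its world. An edge $(a,q)\to(b,q')$ is
\emph{recorded} at $t$ if $(a,b)\in R_t$ and $q'\in\delta(q,\lambda_t(a))$.
Every edge of the product is recorded somewhere. Let $T_u$ be the subtree on
which $u$ is local, and put $T_C=\bigcup_{c\in C}T_c$ for a component $C$. We
need three observations.
\begin{enumerate}
\item[(T1)] Three pairwise intersecting subtrees have a common node. Take the
median of three nodes chosen in the pairwise intersections.
\item[(T2)] Along a walk, consecutive subtrees $T_u$ intersect, so their union
is a subtree. It follows that $T_C$ is a subtree.
\item[(T3)] If $t,t'\in T_C$ are adjacent, some vertex of $C$ is local at both.
To see this, take a walk in $C$ from a vertex local at $t$ to one local at
$t'$. If no $T_u$ along it contained both nodes, then by (T2) all of them would
lie on the same side of the tree edge $tt'$, which is absurd.
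\end{enumerate}

\medskip\noindent\emph{Step 2: rules for lassos.}
At a node $t$ we consider the following \emph{assertions} about vertices
$u,v,c$ local at $t$.
\begin{center}
\begin{tabular}{ll}
$\Walk(u,v)$ & there is a proper walk from $u$ to $v$\\
$\Hop(u,v)$ & there is such a walk with no marked inner vertex\\
$\Good(c)$ & the component of $c$ is good\\
$\Lasso(u,c)$ & there is a lasso from $u$ whose component contains $c$\\
$\Start(u)$ & there is a lasso from $u$
\end{tabular}
\end{center}
The walks may range over the whole product. Write $c\approx c'$ for ``$c=c'$,
or both $\Walk(c,c')$ and $\Walk(c',c)$''. For $u=(a,q)$, write $\Cov(u,c)$ for
``$q\notin M$, or $(a,q')\approx c$ for some $q'\in M$''. Both are positive
Boolean combinations of assertions. The following rules apply at any node $t$,
with all vertices local at $t$.
\begin{center}
\begin{tabular}{llcl}
(R1) & $\Walk(u,v)$, $\Hop(u,v)$ & $\Leftarrow$ & $u\to v$ is recorded at $t$\\
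(R2) & $\Walk(u,v)$ & $\Leftarrow$ & $\Walk(u,z)$, $\Walk(z,v)$\\
(R3) & $\Hop(u,v)$ & $\Leftarrow$ & $\Hop(u,z)$, $\Hop(z,v)$, $z$ unmarked\\
(R4) & $\Good(c)$ & $\Leftarrow$ & $\Walk(c,c)$, $c$ accepting\\
(R5) & $\Good(c)$ & $\Leftarrow$ & $\Good(c')$, $c\approx c'$\\
(R6) & $\Lasso(u,u)$ & $\Leftarrow$ & $\Good(u)$, $u$ marked\\
(R7) & $\Lasso(u,c)$ & $\Leftarrow$ & $\Cov(u,c)$, $\Hop(u,v)$, $\Lasso(v,c)$\\
(R8) & $\Lasso(u,c)$ & $\Leftarrow$ & $\Lasso(u,c')$, $c\approx c'$\\
(R9) & $\Start(u)$ & $\Leftarrow$ & $\Lasso(u,c)$\\
(R10) & $\Start(u)$ & $\Leftarrow$ & $\Start(v)$, $u\to v$ is recorded at $t$,
$u$ unmarked
\end{tabular}
\end{center}
There is also a \emph{move rule}: an assertion at $t$ follows from the same
assertion at $td$ if all its names belong to $S_t^d$.

We claim that an assertion has a finite derivation at $t$ exactly when it is
true. Every rule preserves truth. For (R7), prefix the walk of the lasso with
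the walk given by $\Hop(u,v)$. Among the added positions only the first can be
marked, and $\Cov(u,c)$ accounts for it. The other rules are immediate from the
definitions. We prove the converse for each type of assertion.

\emph{Walks and hops.}
We use induction on the length of a proper walk from $u$ to $v$. The
intersection $T_u\cap T_v$ is a subtree containing $t$. By the move rule, it
suffices to derive the assertion at any one of its nodes. For a single edge,
apply (R1) where the edge is recorded. For a longer walk, let $T$ be the union
of the $T_z$ over its inner vertices. By (T2), $T$ is a subtree that meets
$T_u$ and $T_v$. By (T1), there is a node where $u$, $v$ and some inner vertex
$z$ are all local. Split the walk at $z$, and use the induction hypothesis with
(R2) or (R3). Consequently $\approx$ and $\Cov$ are also derivable whenever
they are true.

\emph{Good components.}
Let $C$ be good. Rule (R4) derives $\Good(c)$ for one $c\in C$ at one node of
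$T_C$. Rule (R5) changes $c$ to any other vertex of $C$ local at that node. By
(T3) and the move rule, we can then pass to any adjacent node of $T_C$. Hence
$\Good(c)$ is derivable for every $c\in C$ wherever $c$ is local. The same
argument, with (R8) and the subtree $T_u\cap T_C$, proves the following.
\begin{enumerate}
\item[$(*)$] If $\Lasso(u,c)$ is derivable at some node for some $c\in C$, then
it is derivable for every $c\in C$ at every node where $u$ and $c$ are local.
\end{enumerate}

\emph{Lassos.}
Fix a lasso $(u_0\cdots u_m,C)$. Call an index $i$ \emph{visible} if $T_{u_i}$
meets $T_C$. If $u_i$ is marked, its world is covered by $C$, so $i$ is
visible. We show, by downward induction on visible $i$, that $\Lasso(u_i,c)$ is
derivable for every $c\in C$ wherever both vertices are local. By $(*)$, one
node and one $c$ suffice. For $i=m$, use (R6).

For $i<m$, let $j$ be the next visible index. The three subtrees
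\[
T_{u_i}\cup\dots\cup T_{u_{j-1}},\qquad T_{u_j},\qquad T_C
\]
intersect pairwise, so they have a common node $t'$. The indices strictly
between $i$ and $j$ are not visible. Therefore $t'\in T_{u_i}$, and the
vertices at those indices are unmarked. Choose $c\in C$ local at $t'$. Then
$\Cov(u_i,c)$ and $\Hop(u_i,u_j)$ are true, hence derivable at $t'$. So is
$\Lasso(u_j,c)$, by induction. Rule (R7) completes the step. If an assertion
$\Lasso(u_0,c)$ with $c\in C$ is made at some node, then index $0$ is visible,
so the assertion is derivable.

\emph{Starts.}
In the same lasso, let $u_i$ be the first marked vertex. Its index is visible,
so (R9) and the move rule give $\Start(u_i)$ throughout $T_{u_i}$. Going
backwards, apply (R10) where each preceding edge is recorded, followed by the
move rule. This gives $\Start(u_0)$ throughout $T_{u_0}$ and proves the claim.

\medskip\noindent\emph{Step 3: the automaton.}
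For each $\cN$, take the assertions, written with names, as states of priority
$1$. There are $O(|Q|^2)$ of them. The transition of an assertion is the
disjunction, over the rule instances that conclude it and are allowed by the
current label, of the conjunction of their premises. An accepting run from such
a state has no infinite branch, so it is finite by K\"onig's lemma. By Step~2,
the state accepts exactly when its assertion is true.

For rays, add states $\Ray_b(u)$ of priority $b\in\{1,2\}$. Such a state
rejects if $u$ is marked. Otherwise it makes one of two choices. It may move to
a neighbour sharing the name of $u$, in state $\Ray_1(u)$. Or it may pick a
recorded edge $u\to v$ and stay at the node, in state $\Ray_2(v)$ if $u$ is
accepting and $\Ray_1(v)$ if not. An accepting run must pick edges out of
accepting vertices infinitely often, and thus describes a ray. Conversely, any
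ray can be followed by moving within $T_u$ to a node that records the next
edge. Hence, at a node $t$, the formula
\[
\mathsf{Wit}_{\cN}(a)=\bigvee_{q\in I}
\bigl(\Start((a,q))\vee\Ray_1((a,q))\bigr)
\]
is accepted exactly when $\cN$ has a witness at $[t,a]$. Add dual copies of all
these states.

The automaton checks the conditions on codes at the root, and that
$p_0\in\lambda_\varepsilon(1)$. A state of priority $0$ then visits every node
$t$ and launches the following tests.
\begin{itemize}
\item The shared names and their labels agree with those of both children.
Checking one name and one proposition at a time takes $O(|\AP|)$ states.
\item Every world $[t,a]$ has a successor. A state of priority $1$ follows the
shared name $a$ until it finds a node $t'$ with some $(a,b)\in R_{t'}$.
\item For $a\in V_t$ and $p\in\lambda_t(a)$, the formula
$\mathsf{Wit}_{\cN}(a)$ is accepted for each demand $(p,\cN)$, and its dual is
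accepted for each ban $(p,\cN)$.
\end{itemize}
The accepted trees are exactly the codes of pre-models of $\cS$. The automaton
has $O(n^2)$ states and priorities at most $3$, and its transition table can be
written in time $2^{O(n)}$. The emptiness test gives the stated bound.
\end{proof}

Since CTL satisfiability is \cls{ExpTime}-hard~\cite{EH85}, the last part of
Lemma~\ref{lem:spec} gives another tight bound.

\begin{corollary}
Satisfiability for Cycle-CTL is \cls{ExpTime}-complete.
\end{corollary}

We turn to tests of kind $\A^+$. Such a test can force every path of a given
shape to return to its origin. We use this to make moves in different
directions commute.

\begin{proposition}
\label{prop:lower}
Satisfiability for \ECTL\ is in $\Sigma^1_2$. It is $\Sigma^1_2$-hard, under
many-one reductions, for formulas of $\ECTL[\A^+]$ with one occurrence of
$\rec$.
\end{proposition}

\begin{proof}
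A countable structure can be coded by a set of natural numbers. Relative to
this set, ``$\cN$ accepts from $w$'' is $\Sigma^1_1$. Thus the demands of
$\cS_\varphi$ form a $\Sigma^1_1$ condition and its bans a $\Pi^1_1$ condition.
By Lemma~\ref{lem:spec}, satisfiability is in $\Sigma^1_2$.

\medskip\noindent\emph{Step 1: a hard problem.}
Consider a nondeterministic machine $\cM$ with counters $1,\dots,d$, initially
zero, and an oracle $Y\subseteq\Nat$. It has a finite set $\Gamma$ of
instructions, each with a source state, a target state and an operation. An
operation increments a counter, decrements a nonzero counter, checks that a
counter is zero, or checks that the value of counter $1$ is in $Y$ or is not in
$Y$. One instruction $\gamma_*$ is distinguished. A run from the initial
configuration is \emph{persistent} if it uses $\gamma_*$ infinitely often. We
reduce from this question: is there an oracle for which $\cM$ has no persistent
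run?

The question is $\Sigma^1_2$-hard. By the normal form for the analytical
hierarchy~\cite[Chapter~16]{Rog67}, every $\Sigma^1_2$ set can be written as
\[
\{n:\exists Y\subseteq\Nat\ \forall f\in\Nat^{\Nat}\ \exists k\
\Theta(n,Y|_k,f|_k)\},
\]
where $\Theta$ is decidable and $|_k$ denotes restriction to
$\{0,\dots,k-1\}$. Counter machines simulate Turing machines~\cite{Min67}, so
from $n$ we can compute a machine that works in rounds $k=0,1,\dots$ as
follows. It holds $f|_k$, reads $Y|_k$ from the oracle, and halts if
$\Theta(n,Y|_k,f|_k)$ is true. Otherwise it executes $\gamma_*$, which is used
nowhere else, guesses $f(k)$ by a loop of increments, and starts the next
round. This machine has a persistent run with oracle $Y$ exactly when some $f$
falsifies $\Theta$ for all $k$.

\medskip\noindent\emph{Step 2: the formula.}
The \emph{actions} are the instructions of $\cM$, moves $r_i$ and $\ell_i$ for
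$1\le i\le d$, and an idle action $\iota$. Each action $a$ has a displacement
$\Delta(a)\in\Int^d$. It is the unit vector $e_i$ for $r_i$ and for increments
of counter $i$, it is $-e_i$ for $\ell_i$ and for decrements of counter $i$,
and it is zero otherwise. Let $\bar a$ be the action among
$r_1,\ell_1,\dots,r_d,\ell_d,\iota$ with displacement $-\Delta(a)$. A
\emph{relator} is a word of at most four non-idle actions with total
displacement zero. The empty word is a relator.

We use one proposition for each action, a proposition $\pt$ whose worlds we
call \emph{points}, and \emph{colours} $z_1,\dots,z_d,o$. The
\emph{coordinate} of $z_i$ is $i$, and that of $o$ is $1$. For words over the
non-idle actions, define
\[
\chi_\varepsilon=\G(\pt\vee\iota),\qquad
\chi_{as}=(\pt\vee\iota)\Until(a\wedge\X\chi_s),
\]
and let $\chi=\pt\wedge\bigvee_s\chi_s$, where $s$ ranges over the relators.
The formula $\varphi_{\cM}$ is the conjunction of the following.
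\begin{enumerate}
\item[(F1)] $\pt\wedge\A\G(\pt\leftrightarrow\X\neg\pt)\wedge
\A\G(\pt\to\bigwedge_a\E\X a)$, and a formula saying that exactly one of $\pt$
and the action propositions holds at each reachable world.
\item[(F2)] $\A\G(\chi\to\rec)$.
\item[(F3)] $\A\G((\pt\wedge\X a)\to(c\leftrightarrow\X\X c))$, for each colour
$c$ and action $a$ such that $\Delta(a)$ is zero in the coordinate of $c$.
\item[(F4)] $z_i\wedge\A(\G(\pt\vee r_i)\to\X\G(\pt\to\neg z_i))$, for each
$i$.
\item[(F5)] $\A\neg\theta$, where $\theta$ is the LTL formula below.
\end{enumerate}
Let $\Gamma_0$ be the set of instructions leaving the initial state, and
$\Gamma_\gamma$ the set of those leaving the target of $\gamma$. The guard
$g_\gamma$ is $\top$ for an increment, $\neg z_i$ for a decrement of counter
$i$, $z_i$ for its zero test, and $o$ or $\neg o$ for the two oracle tests. Put
\[
\theta=\X\bigvee\Gamma_0\ \wedge\ \G\F\gamma_*\ \wedge\
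\bigwedge_{\gamma\in\Gamma}\G\Bigl(\X\gamma\to
\bigl(g_\gamma\wedge\X\X\X\bigvee\Gamma_\gamma\bigr)\Bigr).
\]
Under (F1), a path alternates between points and action worlds, and so it reads
a word of actions. The formula $\theta$ says that this word is a sequence of
consecutive instructions from the initial state, with infinitely many
$\gamma_*$, whose guards hold at the preceding points. The formula $\chi$ says
that the path starts at a point and reads a word that becomes a relator when
all $\iota$ are deleted. The only recurrence test is in (F2), and its kind is
$\A^+$.

\medskip\noindent\emph{Step 3: from an oracle to a model.}
Suppose that $\cM$ has no persistent run with oracle $Y$. Take the points
$x\in\Int^d$, with initial point $0$. For each point $x$ and action $a$, add a
world $(x,a)$ labelled $a$, with edges $x\to(x,a)\to x+\Delta(a)$. Let $z_i$
hold at $x$ when $x_i=0$, and let $o$ hold when $x_1\in Y$. Then (F1), (F3) and
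(F4) hold. A path from $x$ satisfying $\chi$ eventually idles at $x$ forever,
which gives (F2). A path from $0$ satisfying $\theta$ keeps its points in
$\Nat^d$, because decrements are guarded, and so describes a persistent run.
Hence (F5) holds.

\medskip\noindent\emph{Step 4: from a model to an oracle.}
Take a model of $\varphi_{\cM}$ and discard its unreachable worlds. For points
$w,w'$, write $w\xrightarrow{a}w'$ if a walk of two edges leads from $w$ to
$w'$ through a world labelled $a$. By (F1), every point has an $a$-step for
every action $a$. Write $w\sim w'$ if zero or more $\iota$-steps lead from $w$
to $w'$.

Suppose that a finite walk from a point $w$ to a point $w'$ reads a relator,
apart from idle actions. Extend it by infinitely many $\iota$-steps. The
resulting path satisfies $\chi$, so $w$ recurs on it by (F2). Thus $w$ occurs
in the extension, and $w'\sim w$. Applied to the empty relator, this shows that
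$\sim$ is symmetric, and hence an equivalence relation. In general, it shows
that a walk reading a relator, apart from idle actions, ends in the class where
it began.

Each action $a$ induces a function on the classes. Indeed, let $w\sim w'$,
$w\xrightarrow{a}v$ and $w'\xrightarrow{a}v'$. Choose $u$ with
$v\xrightarrow{\bar a}u$. Apart from idle actions, $a\bar a$ is a relator, so
$u\sim w\sim w'$. There is therefore a walk from $v$ to $v'$ that reads a word
in $\bar a\,\iota^*a$, and hence $v\sim v'$.

The function of $\iota$ is the identity, and so is the composition along any
relator. The relators $r_i\ell_i$, $\ell_ir_i$ and $r_ir_j\ell_i\ell_j$ show
that the $r_i$ induce commuting permutations, with inverses induced by the
$\ell_i$. The words $a\bar a$ determine the functions of all other actions.
Thus $\Int^d$ acts on the classes, and each $a$ acts as $\Delta(a)$. Let $[x]$
be the image of the initial class under $x\in\Int^d$.

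By (F3) for $\iota$, colours are constant on each class. By (F3) for the moves,
the truth of $z_i$ on $[x]$ depends only on $x_i$, and that of $o$ only on
$x_1$. Apply (F4) to a path reading $r_i^\omega$. It follows that, for
$x\in\Nat^d$, the colour $z_i$ holds on $[x]$ exactly when $x_i=0$. Define
\[
Y=\{k\in\Nat:o\text{ holds on }[ke_1]\}.
\]
Suppose that $\cM$ had a persistent run with oracle $Y$. By (F1), some path
from the initial world reads its sequence of instructions. The $j$th point of
this path lies in $[x]$, where $x$ is the $j$th counter vector of the run. All
guards therefore hold, so the path satisfies $\theta$, contrary to (F5).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

Cycle quantifiers of both types can be added to CTL and \CTLS\ without changing
the complexity of satisfiability. For \CTLS, the same is true of unrestricted
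recurrence tests on existentially quantified paths, together with negated tests
on universally quantified ones. Since Proposition~\ref{prop:upper} is stated
for automata, it also applies to $\omega$-regular conditions on traces,
provided that the banned ones are monotone.

The undecidable side begins close to \CCTL. Formula (F2) is equivalent to
$\A\G\A(\rec\vee\neg\chi)$, whose inner quantifier says that every path that is
\emph{not} a cycle satisfies $\neg\chi$. So quantifying over cycles keeps
\CTLS\ in \cls{2ExpTime}, while quantifying over the remaining paths makes
satisfiability $\Sigma^1_2$-complete.

Our satisfiability results concern countable structures. Restricting to finite
structures changes the problem already for \CCTL~\cite{FMMPS16}. By
Theorem~\ref{thm:expr}, restricting to finitely branching structures changes it
for $\ECTL[\E^+,\E^-]$. We do not treat these two variants here.

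\end{document}
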